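\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{A Sharp Threshold for Maxima of Smooth Functions on Negatively Curved and Symmetric Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Bento, Ferreira and Oliveira on the proximal point method applies to a maximum $f$ of functions with $L$-Lipschitz gradients, and requires regularization parameters larger than $L$. We study how small $L$ can be made by changing the representation of $f$. On a Hadamard manifold of dimension at least two and curvature at most $-\kappa<0$, every global representation of a convex $f$ has $L\ge\frac12\sqrt\kappa\Lip(f)$, and the constant $\frac12$ is optimal. On every symmetric Hadamard manifold, allowing arbitrary index sets, we compute the least $L$ exactly for horospherically convex $f$, and within a factor of two for all convex $f$. Under the curvature bound above, every proximal step covered by that theorem is shorter than $5/\sqrt\kappa$, for any objective and any domain. For convex objectives represented on the whole manifold, the optimal bound is $2/\sqrt\kappa$.
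\end{abstract}

\section{Introduction}
When an algorithm is carried from $\mathbb R^n$ to a Riemannian manifold, its hypotheses usually travel with it, and curvature may change what they mean. We examine this for the proximal point method
\begin{equation}\label{ppm}
p^{k+1}\in\argmin_{p\in M}\Big\{f(p)+\frac{\lambda_k}{2}d^2(p,p^k)\Big\}
\end{equation}
on a Hadamard manifold $M$. Ferreira and Oliveira \cite{FO} analyzed \eqref{ppm} for convex $f$. Following Euclidean work of Kaplan and Tichatschke \cite{KT}, Bento, Ferreira and Oliveira treated the possibly nonconvex functions
\begin{equation}\label{max}
f(p)=\max_{\tau\in T}\varphi(p,\tau),
\end{equation}
first for finite $T$ \cite{BFO1} and then for compact $T\subset\mathbb R$ \cite[Theorem 4.1]{BFO}. They assume that the gradients of the $\varphi(\cdot,\tau)$ are $L$-Lipschitz on an open convex set $\Omega$ containing the initial level set, and that $\lambda_k>L$.

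The threshold $L$ depends on the representation \eqref{max}, so one may hope to improve their result by choosing a better representation. Let $\Lambda(f)$ be the infimum of $L$ over all representations of $f$ as a supremum on $\Omega=M$, with any index set. In $\mathbb R^n$, this is the least $L\ge0$ for which $f+\frac L2\|\cdot\|^2$ is convex. In particular, it vanishes for convex functions.

Negative curvature is known to restrict functions that are both smooth and convex. Hamilton and Moitra \cite{HM} showed that a strongly convex function on the hyperbolic plane cannot have a globally Lipschitz gradient. Criscitiello and Boumal extended this to variable curvature \cite[Proposition 28]{CB1}. The closest result to ours that we know is their \cite[Proposition 13]{CB2}: in constant curvature $-1$, a convex function with $L$-Lipschitz gradient exceeds its minimum by at most $4Lr\tanh r$ at distance $r$ from a minimizer. These results do not apply to \eqref{max}, where $f$ need not be smooth and the pieces need not be convex.

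We prove that, in dimension at least two and curvature at most $-\kappa<0$, every function with $L$-Lipschitz gradient on $M$ satisfies
\begin{equation}\label{growth}
|\varphi(p)-\varphi(x)|\le \frac{2L}{\sqrt\kappa}\,d(x,p)+\frac{2L}{\kappa},\qquad x,p\in M.
\end{equation}
The coefficient of $d(x,p)$ is optimal, and no lower curvature bound is needed. It follows that $\Lambda(f)\ge\frac12\sqrt\kappa\Lip(f)$ for convex $f$. On symmetric Hadamard manifolds of any rank, with curvature tensor $R$, we obtain the exact formula
\[
\Lambda(f)=\tfrac12\sup\big\{\|R(\cdot,v)v\|^{1/2}: x\in M,\ v\in\partial f(x)\big\}
\]
for horospherically convex $f$. For other convex functions it holds within a factor of two. The optimal pieces are differences of Busemann functions. Finally, we bound the steps of \eqref{ppm} under the hypotheses of \cite{BFO}, for arbitrary $\Omega$. In curvature at most $-\kappa$, this gives an iteration lower bound that holds for every instance of their theorem.

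Section \ref{s:not} fixes notation, and Section \ref{s:conv} collects facts on Busemann functions and symmetric spaces. Section \ref{s:growth} proves \eqref{growth} and its counterpart in higher rank. The results on $\Lambda$ and on the method are in Section \ref{s:main}. Section \ref{s:ex} gives examples, including the cases of equality.

\subsection{Notation and terminology}\label{s:not}
Throughout, $M$ is a finite-dimensional Hadamard manifold with distance $d$ and sectional curvature $K$. The sign of $R$ is such that $K=\langle R(w,v)v,w\rangle$ for orthonormal $v,w$. We write $[x,p]$ for the geodesic segment, $P_{xp}$ for parallel transport along it, and $B(x,r)$ for the open ball.

A $C^1$ function $\varphi$ on an open convex set $\Omega$ is called \emph{$L$-smooth} if
\[
\|\grad\varphi(p)-P_{xp}\grad\varphi(x)\|\le L\,d(x,p),\qquad x,p\in\Omega.
\]
For $C^2$ functions this means $\|\Hess\varphi\|\le L$. An $L$-smooth function satisfies
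\begin{equation}\label{taylor}
\big|\varphi(p)-\varphi(x)-\langle\grad\varphi(x),\exp_x^{-1}p\rangle\big|\le\tfrac L2d^2(x,p).
\end{equation}
Along any smooth unit-speed curve in $\Omega$, its gradient is locally Lipschitz, with covariant derivative of norm at most $L$ almost everywhere. Its restriction to a complete totally geodesic submanifold is again $L$-smooth.

We denote by $\mathcal M_L$ the set of functions $M\to\mathbb R$ that are pointwise suprema of families of $L$-smooth functions on $M$. Thus
\[
\Lambda(f)=\inf\{L\ge0:f\in\mathcal M_L\}\in[0,+\infty].
\]
Lower bounds for $\Lambda$ apply in particular to the compact families of \cite{BFO}.

\section{Convexity and curvature in Hadamard manifolds}\label{s:conv}
This section introduces a seminorm that measures the curvature seen by a tangent vector, and the functions that will give optimal representations.

\begin{definition}
We consider two settings, each with a seminorm $\nu$ on the tangent spaces.
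\begin{itemize}
\item[] {\bf (Neg)} $\dim M\ge2$ and $K\le-\kappa<0$. Here $\nu(v)=\sqrt\kappa\,\|v\|$.
\item[] {\bf (Sym)} $M$ is a symmetric space. Here $\nu(v)=\|R(\cdot,v)v\|^{1/2}$, with the operator norm.
\end{itemize}
\end{definition}
The two seminorms agree in constant curvature $-\kappa$. For convex $f:M\to\mathbb R$, let $\partial f(x)$ be the nonempty set of $v\in T_xM$ such that $f\ge f(x)+\langle v,\exp_x^{-1}(\cdot)\rangle$, and put
\[
\nu(f)=\sup\{\nu(v):x\in M,\ v\in\partial f(x)\}.
\]
In (Neg) we have $\nu(f)=\sqrt\kappa\Lip(f)$, which may be infinite.

For $0\ne v\in T_xM$, the scaled Busemann function is
\[
B_v(p)=\|v\|\lim_{t\to+\infty}\big[d\big(p,\exp_x(-tv/\|v\|)\big)-t\big],
\]
and $B_0=0$. It is convex, $\|v\|$-Lipschitz and $C^2$, with $B_v(x)=0$ and $\grad B_v(x)=v$. It is jointly continuous in $(v,p)$; see \cite{BH,HI}. If $v,w\in T_xM$ are tangent to a common flat or geodesic, then $B_v(\exp_xw)=\langle v,w\rangle$.

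Following \cite{CK,GLLN}, we call $f$ \emph{horospherically convex} if for each $x$ there is $v\in T_xM$ with $f\ge f(x)+B_v$. Then $f$ is convex and $v\in\partial f(x)$. Distances to points, and their maxima, are examples.

In (Sym) we use the following standard facts \cite{E,H}.
\begin{itemize}
\item[(S1)] Each vector of $T_xM$ lies in the tangent space $\mathfrak a$ of a maximal flat through $x$. Translations of the flat extend to isometries of $M$. There is a finite set of roots $\Sigma=-\Sigma\subset\mathfrak a\setminus\{0\}$ such that, for $v\in\mathfrak a$, the eigenvalues of $R(\cdot,v)v$ are $0$ and $-\langle\alpha,v\rangle^2$, $\alpha\in\Sigma$. The roots span $\mathfrak a$ when $M$ has no Euclidean factor.
\item[(S2)] For each $\alpha\in\Sigma$ there is a complete totally geodesic surface through $x$ of constant curvature $-\|\alpha\|^2$. Its tangent plane is spanned by $\alpha$ and a vector orthogonal to $\mathfrak a$.
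\item[(S3)] If $u=\grad B_v(p)$, then $\Hess B_v(p)=(-R(\cdot,u)u)^{1/2}$, and some isometry of $M$ carries $v$ to $u$.
\end{itemize}

\begin{proposition}\label{p:plane}
Assume (Neg) or (Sym), and let $v\in T_xM$ with $\nu(v)>0$. There are $a>0$ and a complete totally geodesic submanifold $\Pi\ni x$, of dimension at least two and curvature at most $-a^2$, such that the orthogonal projection $v^\Pi$ of $v$ onto $T_x\Pi$ satisfies $a\|v^\Pi\|=\nu(v)$.
\end{proposition}
\begin{proof}
In (Neg), take $\Pi=M$ and $a=\sqrt\kappa$. In (Sym), (S1) gives a root with $\langle\alpha,v\rangle=\nu(v)$. Take the surface in (S2) and $a=\|\alpha\|$.
\end{proof}

\begin{proposition}\label{p:odd}
Assume (Sym), and put $A_v=\frac12(B_v-B_{-v})$. Then $B_v$ is $\nu(v)$-smooth, $A_v$ is $\frac12\nu(v)$-smooth, and $A_v\le B_v$.
\end{proposition}
\begin{proof}
By (S3), the Hessians of $B_v$ and $B_{-v}$ lie between $0$ and $\nu(v)I$. Hence their difference has norm at most $\nu(v)$. The triangle inequality gives $B_v+B_{-v}\ge0$, which is the last assertion.
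\end{proof}

\section{Growth of functions with Lipschitz gradient}\label{s:growth}
Along a geodesic, smoothness places no restriction on the slope of a function. We use instead circles in the sense of Nomizu and Yano \cite{NY}. To each point of a circle of radius $r$ we attach a center, at distance $r$ in the direction of the acceleration. In $\mathbb R^n$ this center is fixed. In negative curvature it moves, and the change of a smooth function along its path can be estimated without knowing the gradient.

Comparison and connection theorems for related curves, the trajectories of magnetic fields on surfaces and K\"ahler manifolds, are due to Adachi and to Shi and Adachi \cite{A,SA}. We need a connection theorem for the centers, in any dimension.

For $r,\delta>0$, set
\[
\beta=\cosh r-\frac{\sinh r}{r},\qquad c=1-\frac1{r^2},\qquad m=\frac{\sinh(\delta/2)}{\beta}.
\]
The power series of $\beta$ gives $\beta\ge r^2/3+r^4/30$. Whenever $1+cm^2>0$, put
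\[
S(r,\delta)=\int_0^m\frac{2\,d\xi}{\sqrt{1+c\xi^2}}.
\]

\begin{lemma}\label{l:circle}
Let $\dim M\ge2$, $K\le-1$ and $1+cm^2>0$. Suppose that $\varphi$ is $L$-smooth on an open convex set containing the closure of $B(x,r+\delta)$. If $d(x,p)=\delta$, then
\[
|\varphi(p)-\varphi(x)|\le L\big(r^2+rS(r,\delta)\big).
\]
\end{lemma}
\begin{proof}
Fix $\delta'>\delta$ such that the corresponding number $m'$ satisfies $1+c(m')^2>0$. Let $V$ be the compact manifold of orthonormal pairs $(u,w)$ in $T_xM$. For each pair, put $z(0)=\exp_x(ru)$, and let $N(0),E(0)$ be the parallel transports of $u,w$ to $z(0)$. Solve
\[
z'=E,\qquad \nabla_{z'}E=-N/r,\qquad \nabla_{z'}N=E/r.
\]
The fields $E,N$ remain orthonormal. By completeness, the solution exists for all $s\ge0$, and it depends smoothly on $(u,w)$. Define the center
\[
y(s)=\exp_{z(s)}(-rN(s)),\qquad\text{so that } y(0)=x.
\]

\emph{Step 1: the center reaches distance $\delta'$ from $x$.}
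Let $H=\cosh d(x,\cdot)$. Then $\|\grad H\|^2=H^2-1$, and Hessian comparison gives $\Hess H\ge HI$. Put $h(s)=H(z(s))$, and let $Q(s)$ be the norm of the component of $\grad H(z(s))$ orthogonal to $E(s)$. The function $Q$ is locally Lipschitz, and
\[
Q^2=h^2-1-(h')^2,\qquad h''\ge h-Q/r .
\]
Initially $h=\cosh r$, $h'=0$ and $Q=\sinh r$. Hence $h''(0)\ge\beta>0$.

Consider the maximal interval $(0,s_*)$ on which $h'>0$. Almost everywhere on it,
\[
QQ'=h'(h-h'')\le h'Q/r.
\]
Thus $Q'\le h'/r$ almost everywhere. This includes the zeros of $Q$, where $Q'$ vanishes if it exists. With $\eta=h-\cosh r$, integration gives $Q\le\sinh r+\eta/r$. Therefore
\begin{equation}\label{eta}
(\eta')^2\ge(\cosh r+\eta)^2-1-(\sinh r+\eta/r)^2=2\beta\eta+c\eta^2 .
\end{equation}
The right side is positive for $0<\eta\le2\beta(m')^2$, so $\eta'$ cannot vanish until $\eta$ has passed this level. Integrating \eqref{eta} with the substitution $\eta=2\beta\xi^2$ shows that the level is first reached at a time
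\[
\sigma=\sigma(u,w)\le S(r,\delta').
\]
Since $\eta'(\sigma)>0$, the function $\sigma$ is continuous on $V$.

Apply $\Hess H\ge HI$ along the geodesic from $z(s)$ to $y(s)$. For $s\le\sigma$ this yields
\[
H(y(s))\ge h\cosh r-Q\sinh r\ge1+\beta\eta(s).
\]
At $s=\sigma$ the right side equals $\cosh\delta'$. Hence $d(x,y(\sigma))\ge\delta'$.

\emph{Step 2: some center passes through $p$.}
Identify $M$ with $T_xM$ by $\exp_x$, so that $x=0$ and the norm is the distance to $x$. Define $Y:V\to T_xM\setminus\{0\}$ by $Y(u,w)=y(\sigma)$. The paths
\[
t\mapsto\exp_{z(\sigma)}(-trN(\sigma)),\qquad t\mapsto z(t\sigma),\qquad 0\le t\le1,
\]
avoid $0$, because $\|z(0)\|=r$ and $\|z(s)\|>r$ for $0<s\le\sigma$. So $Y$ is homotopic in $T_xM\setminus\{0\}$ to $(u,w)\mapsto ru$.

Suppose that $y(s)\ne p$ for all $(u,w)$ and all $s\in[0,\sigma]$. Then $y(t\sigma)-p$ is a homotopy in $T_xM\setminus\{0\}$ from a constant map to $Y-p$. Moreover, $Y-tp$ avoids $0$ for $0\le t\le1$, since $\|Y\|\ge\delta'>\|p\|$. It follows that the projection $(u,w)\mapsto u$ of $V$ onto the unit sphere is homotopic to a constant.

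This projection is a fiber bundle. Lifting the homotopy deforms the identity of $V$ to a map into one fiber, whose dimension is less than $\dim V$. The identity then induces zero on $H_{\dim V}(V;\mathbb Z/2)$. This is impossible, since that group is nonzero for a closed manifold. Hence $y(s_0)=p$ for some pair $(u,w)$ and some $s_0\le\sigma$.

\emph{Step 3: the estimate.}
For this pair and $s\le s_0$, we have $d(x,z(s))\le d(x,z(s_0))\le r+\delta$. Thus
\[
\psi(s)=\varphi(z(s))-r\langle\grad\varphi(z(s)),N(s)\rangle
\]
is defined and Lipschitz on $[0,s_0]$. Since $\nabla_{z'}N=E/r$, the first-order terms in its derivative cancel:
\[
\psi'=-r\langle\nabla_E\grad\varphi,N\rangle,\qquad\text{so } |\psi'|\le Lr\quad\text{almost everywhere.}
\]
By \eqref{taylor}, both $|\varphi(x)-\psi(0)|$ and $|\varphi(p)-\psi(s_0)|$ are at most $Lr^2/2$. Therefore $|\varphi(p)-\varphi(x)|\le L(r^2+rS(r,\delta'))$. Now let $\delta'\downarrow\delta$.
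\end{proof}

\begin{theorem}\label{t:growth}
Assume (Neg). Every $\varphi\in\mathcal M_L$ satisfies \eqref{growth}. In constant curvature $-\kappa$, the coefficient $2L/\sqrt\kappa$ cannot be decreased, whatever additive constant is allowed.
\end{theorem}
\begin{proof}
The inequality passes to real-valued suprema, so we may assume that $\varphi$ is $L$-smooth. By scaling, take $\kappa=1$. Choose $r=\sqrt2$. Then $c=1/2$ and $\beta\ge4/5>1/\sqrt2$, so
\[
S(\sqrt2,\delta)=2\sqrt2\,\arsinh\frac{\sinh(\delta/2)}{\sqrt2\,\beta}\le\sqrt2\,\delta .
\]
Lemma \ref{l:circle} gives \eqref{growth}.

In constant curvature $-\kappa$, let $u\in T_xM$ be a unit vector. By Proposition \ref{p:odd}, the function $(2L/\sqrt\kappa)A_u$ is $L$-smooth. Its value at $\exp_x(tu)$ is $2Lt/\sqrt\kappa$.
\end{proof}

\begin{remark}\label{r:convex}
In (Neg), suppose that $\varphi$ is $C^2$ and $-\mu I\le\Hess\varphi\le LI$ on $M$, with $\mu,L\ge0$. Since $E\perp N$, Step 3 gives $|\psi'|\le r(L+\mu)/2$. Also $\varphi(p)-\psi(s_0)\le Lr^2/2$ and $\psi(0)-\varphi(x)\le\mu r^2/2$. Hence \eqref{growth} holds with $2L$ replaced by $L+\mu$.

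Taking $\mu=0$ and following the geodesic ray in the direction of the gradient, we see that a convex $L$-smooth $C^2$ function is $L/\sqrt\kappa$-Lipschitz. Busemann functions attain this bound in constant curvature. For such functions, this replaces the bound $4Lr\tanh r$ of \cite{CB2} by $Lr$.
\end{remark}

In higher rank, the maximal growth is governed by the norm whose unit ball is the convex hull of the roots.

\begin{theorem}\label{t:roots}
Let $M$ be symmetric, without Euclidean factor. Given $x,p\in M$, choose $\mathfrak a$ as in (S1) containing $w=\exp_x^{-1}p$, and put
\[
|w|_\Sigma=\min\Big\{\sum_{\alpha\in\Sigma}c_\alpha:\ w=\sum_{\alpha\in\Sigma}c_\alpha\alpha,\ c_\alpha\ge0\Big\}.
\]
Then, with the supremum taken over all $1$-smooth functions on $M$,
\[
2|w|_\Sigma\le\sup_\varphi\,\big(\varphi(p)-\varphi(x)\big)\le2|w|_\Sigma+\frac{2\dim\mathfrak a}{\min_{\alpha\in\Sigma}\|\alpha\|^2}.
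\]
\end{theorem}
\begin{proof}
The linear program defining $|w|_\Sigma$ has an optimal solution with at most $\dim\mathfrak a$ nonzero coefficients. Join $x$ to $p$ in the flat by a polygon with the corresponding edges $c_\alpha\alpha$. By (S1) and (S2), each edge lies in a totally geodesic plane of curvature $-\|\alpha\|^2$. By Theorem \ref{t:growth}, $\varphi$ changes along that edge by at most $2c_\alpha+2/\|\alpha\|^2$. Summing gives the upper bound.

Linear programming duality gives $v\in\mathfrak a$ with $\langle v,w\rangle=|w|_\Sigma$ and $\langle\alpha,v\rangle\le1$ for all roots. Then $\nu(v)\le1$, so $2A_v$ is $1$-smooth. It vanishes at $x$ and equals $2\langle v,w\rangle$ at $p$.
\end{proof}

To handle arbitrary domains, we need two local consequences of Lemma \ref{l:circle}.

\begin{lemma}\label{l:local}
Let $\dim M\ge2$ and $K\le-1$, and let $\varphi$ be $L$-smooth on $B(x,\varepsilon)$.
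\begin{itemize}
\item[i)] If $\varepsilon>3/2$, then $\|\grad\varphi(x)\|\le5L$.
\item[ii)] If $\varepsilon\le3/2$, then $|\varphi-\varphi(x)|\le12L$ on $B(x,\varepsilon)$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $G=\|\grad\varphi(x)\|$. Take $p$ at distance $\delta$ from $x$ in the direction of the gradient. If $r+\delta<\varepsilon$ and $1+cm^2>0$, then Lemma \ref{l:circle} and \eqref{taylor} give
\begin{equation}\label{G}
G\delta\le L\big(r^2+rS(r,\delta)+\delta^2/2\big).
\end{equation}
For i), take $r=1$ and $\delta=1/2$. Then $c=0$, $\beta=1/e$ and $S=2e\sinh(1/4)<11/8$. Hence $G/2\le L(1+11/8+1/8)$.

For ii), take $0<r<2\varepsilon/3\le1$ and $\delta=r^3/2$, so that $r+\delta<\varepsilon$. We have
\[
m\le3r\sinh(1/4)\le0.76\,r,\qquad 1+cm^2\ge0.42,\qquad S\le\frac{2m}{\sqrt{0.42}}\le2.4\,r.
\]
By \eqref{G}, $Gr\le L(6.8+r^4/4)\le7.05L$. Letting $r\uparrow2\varepsilon/3$ gives $G\varepsilon\le10.6L$. Finally, \eqref{taylor} bounds $|\varphi-\varphi(x)|$ by $10.6L+9L/8\le12L$.
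\end{proof}

\section{Lower Bounds for the Proximal Point Method}\label{s:main}
We now state the two main results. The first concerns the threshold that the parameters $\lambda_k$ must exceed in \cite{BFO}.

\begin{theorem}\label{t:threshold}
Assume (Neg) or (Sym), and let $f:M\to\mathbb R$ be convex.
\begin{itemize}
\item[i)] If $f-g$ is bounded for some $g\in\mathcal M_L$, then $L\ge\frac12\nu(f)$. In particular, $\Lambda(f)\ge\frac12\nu(f)$.
\item[ii)] In (Sym), $\Lambda(f)\le\nu(f)$. If moreover $f$ is horospherically convex, then $\Lambda(f)=\frac12\nu(f)$.
\item[iii)] In (Sym), suppose that $M$ is nonflat of rank one and that $f$ is Lipschitz. Then there is $g\in\mathcal M_{\nu(f)/2}$ with $0\le f-g\le C\Lip(f)$, where $C$ depends only on $M$. Thus the bound on $L$ in i) is attained for every such $f$.
\end{itemize}
\end{theorem}

The second concerns the iterates. Its first part requires no convexity of $f$ and no information on the size of $\Omega$.

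\begin{theorem}\label{t:steps}
Assume (Neg) or (Sym). Let $\Omega\subset M$ be open and convex, and let $f$ be given on $M$ by \eqref{max}, where each $\varphi(\cdot,\tau)$ is $L$-smooth on $\Omega$ and continuous on $\bar\Omega$. Let $\{p^k\}$ satisfy \eqref{ppm} with $\lambda_k>L$, and suppose that $\{p:f(p)\le f(p^0)\}\subset\Omega$. Put $w_k=\exp^{-1}_{p^{k+1}}p^k$.
\begin{itemize}
\item[i)] For every $k$, we have $\nu(w_k)\le5\sqrt{L/\lambda_k}<5$.
\item[ii)] If $\Omega=M$ and $f$ is convex, then $\nu(w_k)\le2L/\lambda_k<2$.
\end{itemize}
In (Neg), reaching distance $D>0$ from $p^0$ therefore takes more than $\sqrt\kappa D/5$ iterations. In case ii), it takes more than $\sqrt\kappa D/2$.
\end{theorem}

\begin{remark}
On these manifolds, every instance of \cite[Theorem 4.1]{BFO} satisfies the hypotheses of Theorem \ref{t:steps}, with $L=\sup_\tau L_\tau$ in the notation of that paper.
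\end{remark}

\subsubsection*{Proof of Theorem \ref{t:threshold}}
\begin{proof}
i) Let $v\in\partial f(x)$ with $\nu(v)>0$. Take $\Pi$ and $a$ from Proposition \ref{p:plane}, and put $u=v^\Pi/\|v^\Pi\|$. Theorem \ref{t:growth}, applied to $g$ on the Hadamard manifold $\Pi$, gives for $t>0$
\[
t\|v^\Pi\|\le f(\exp_x tu)-f(x)\le\frac{2Lt}{a}+\frac{2L}{a^2}+2\sup|f-g|.
\]
Divide by $t$ and let $t\to\infty$. We obtain $\nu(v)=a\|v^\Pi\|\le2L$.

ii) By i), we may assume $\nu(f)<\infty$. Let $v\in\partial f(x)$. Convexity of $f$ and of $B_{-v}$ gives
\[
f(p)\ge f(x)+\langle v,\exp_x^{-1}p\rangle\ge f(x)-B_{-v}(p);
\]
compare \cite{FGLNZ} for supports of this kind. The right side is $\nu(f)$-smooth and agrees with $f$ at $x$. Taking one such function for each $x$ shows that $f\in\mathcal M_{\nu(f)}$.

If $f$ is horospherically convex, choose $v\in\partial f(x)$ with $f\ge f(x)+B_v$. By Proposition \ref{p:odd}, $f(x)+A_v$ is a $\frac12\nu(f)$-smooth minorant of $f$ that agrees with it at $x$. Hence $\Lambda(f)\le\frac12\nu(f)$, and i) gives equality.

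iii) In rank one, isometries act transitively on unit vectors. So $\nu(v)=b\|v\|$, where $-b^2=\min K$. We may assume $\Lip(f)=1$, so that $\nu(f)=b$. The curvature has a negative upper bound, so $M$ is Gromov hyperbolic. Thus \cite[Chapter III.H]{BH} there is $C_0$ such that, for all $x,p,z$,
\[
d(x,[p,z])\le\tfrac12\big(d(x,p)+d(x,z)-d(p,z)\big)+C_0.
\]
Put $\ell_z=b^{-1}\ln\cosh(b\,d(z,\cdot))$. Then $0\le d(z,\cdot)-\ell_z\le b^{-1}\ln2$, and Hessian comparison gives $0\le\Hess\ell_z\le bI$. Consequently
\[
\psi_{x,z}=\tfrac12\big(\ell_z-\ell_z(x)-\ell_x\big)
\]
is $1$-Lipschitz and $b/2$-smooth, and it vanishes at $x$. With $C=C_0+b^{-1}\ln2$, we have $d(x,[p,z])\le C-\psi_{x,z}(p)$. Since $f$ is convex and $1$-Lipschitz,
\[
\max\{f(p),f(z)\}\ge f(x)-d(x,[p,z])\ge f(x)-C+\psi_{x,z}(p).
\]
Choose $z_j$ with $f(z_j)\to\inf f\in[-\infty,\infty)$. By the Arzel\`a--Ascoli theorem, a subsequence of $\psi_{x,z_j}$ converges locally in $C^1$ to a $b/2$-smooth function $\psi_x$ with $\psi_x(x)=0$. In the limit, $f\ge f(x)-C+\psi_x$. Hence $g=\sup_x\,(f(x)-C+\psi_x)$ belongs to $\mathcal M_{b/2}$ and satisfies $f-C\le g\le f$.
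\end{proof}

\subsubsection*{Proof of Theorem \ref{t:steps}}
\begin{proof}
Write $x=p^{k+1}$, $w=w_k$ and $\lambda=\lambda_k$. From \eqref{ppm} and induction,
\begin{equation}\label{descent}
f(x)+\tfrac\lambda2\|w\|^2\le f(p^k)\le f(p^0),
\end{equation}
so $x\in\Omega$.

For i), assume $\nu(w)>0$, and take $\Pi$ and $a$ from Proposition \ref{p:plane}. Multiplying the metric by $a^2$ divides both $L$ and $\lambda$ by $a^2$, and changes neither the iterates nor $\nu(w)$. We may therefore assume $a=1$, so that $\nu(w)=\|w^\Pi\|$. Let $\varepsilon=d(x,\Pi\setminus\Omega)\in(0,+\infty]$.

Suppose first that $\varepsilon>3/2$. Lemma \ref{l:local} i) applies to the restriction of each $\varphi(\cdot,\tau)$ to $\Pi$, at every point of a small ball around $x$. Hence $f|_\Pi$ is $5L$-Lipschitz on that ball. The derivative of $\frac\lambda2d^2(\cdot,p^k)$ at $x$ in the direction $w^\Pi/\|w^\Pi\|$ is $-\lambda\nu(w)$. Minimality of $x$ forces $\lambda\nu(w)\le5L$, so
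\[
\nu(w)\le5L/\lambda\le5\sqrt{L/\lambda}.
\]

Suppose next that $\varepsilon\le3/2$. Choose $z\in\Pi\setminus\Omega$ with $d(x,z)=\varepsilon$. Lemma \ref{l:local} ii) on $\Pi$, together with continuity on $\bar\Omega$, gives $\varphi(z,\tau)\le\varphi(x,\tau)+12L$ for all $\tau$. Since $z\notin\Omega$,
\[
f(p^0)<f(z)\le f(x)+12L .
\]
By \eqref{descent}, $\nu(w)^2\le\|w\|^2\le24L/\lambda$. This proves i).

For ii), the optimality condition of \eqref{ppm} is $\lambda w\in\partial f(x)$. Theorem \ref{t:threshold} i) then gives $\lambda\nu(w)\le\nu(f)\le2L$. The iteration bounds follow from the triangle inequality.
\end{proof}

\section{Examples}\label{s:ex}
\paragraph{Equality with a compact index set.}
Let $M$ be symmetric with $\min K=-b^2<0$, and let $f=d(o,\cdot)$. Choose a continuous surjection $\tau\mapsto u(\tau)$ from $T=[0,1]$ onto the unit sphere of $T_oM$, and put $\varphi(p,\tau)=A_{u(\tau)}(p)$. For a unit vector $u$ we have $A_u\le f$, with equality along the ray in direction $u$. So \eqref{max} holds with $\Omega=M$ and $L=b/2$, which is optimal because $\nu(f)=b$.

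Take $\lambda_k=\lambda>b/2$ and $p^0=\exp_o(Du)$, where $D>0$, $\|u\|=1$ and $\nu(u)=b$. All hypotheses of \cite[Theorem 4.1]{BFO} hold, including the additional ones for convergence to a minimizer. The method moves straight to $o$ by steps of length $1/\lambda$, except possibly the last. These steps satisfy $\nu(w_k)=2L/\lambda$, which is equality in Theorem \ref{t:steps} ii).

The method reaches $o$ after $\lceil\lambda D\rceil$ steps. In constant curvature $-\kappa$, with $\lambda$ close to $\sqrt\kappa/2$, this is the least integer exceeding $\sqrt\kappa D/2$. So that iteration bound is attained. In $\mathbb R^n$, the same construction has $L=0$, and a single admissible step reaches $o$ from any distance.

\paragraph{The square root is necessary.}
In constant curvature $-1$, let $\rho$ be the distance to the geodesic $t\mapsto\exp_o(tu)$, and let $t$ be the parameter of the nearest point on it. Then $B_{\pm u}=\pm t+\ln\cosh\rho$. Hence $A_u=t$, and
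\[
\|\Hess A_u\|=\frac{\sinh\rho}{\cosh^2\rho}\le\rho.
\]
On $\Omega=B(o,r)$ with $r\le1$, the previous representation is therefore $L$-smooth with $L=r$. If $0<d(o,p^0)=D<r$ and $\lambda=1/D$, the first step has length $D$, while $\sqrt{L/\lambda}=\sqrt{rD}$. Letting $D\uparrow r$, with $r$ arbitrarily small, shows that the exponent $1/2$ in Theorem \ref{t:steps} i) cannot be increased.

\paragraph{Weighted medians.}
Let $M$ be symmetric with $\min K=-b^2$, and let $f=\sum_{i=1}^jc_i\,d(o_i,\cdot)$ with $c_i>0$. Then
\[
\Lambda(f)=\frac b2\sum_{i=1}^j c_i .
\]
Adding the representations above gives the upper bound. The lower bound follows from Theorem \ref{t:threshold} i), since $f-(\sum_ic_i)\,d(o_1,\cdot)$ is bounded.

\paragraph{Positive definite matrices.}
Consider the positive definite $n\times n$ matrices, $n\ge2$, with the metric $\langle X,Y\rangle_P=\operatorname{tr}(P^{-1}XP^{-1}Y)$. At the identity, take $\mathfrak a$ to be the diagonal matrices. The roots are $(e_i-e_j)/2$, $i\ne j$. If $s_1\ge\dots\ge s_n$ are the eigenvalues of $P^{-1}P'$, then
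\[
\nu(\exp_P^{-1}P')=\tfrac12\ln(s_1/s_n).
\]
Consecutive iterates in Theorem \ref{t:steps} thus satisfy $\ln(s_1/s_n)<10$, independently of $n$. In case ii), they satisfy the optimal bound $\ln(s_1/s_n)<4$.

On the matrices of determinant one, $|\cdot|_\Sigma$ is the trace norm. By Theorem \ref{t:roots}, the supremum of $\varphi(P')-\varphi(P)$ over $1$-smooth functions on that manifold is $2\sum_i|\ln s_i|$ plus a term in $[0,4(n-1)]$.

\section{Final Remarks}
In curvature at most $-\kappa$ and dimension at least two, no choice of representation, domain or admissible parameters allows the theorem of \cite{BFO} to cover steps of length $5/\sqrt\kappa$. The restriction comes from the condition $\lambda_k>L$. Convexity of the subproblems uses only a lower bound on the second derivatives of the pieces. For convex $f$ with a minimizer, the method converges with any constant $\lambda_k>0$ \cite{FO}. A theorem allowing longer steps must therefore weaken that condition, for instance to a one-sided bound.

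Two constants remain undetermined. The best constant in Theorem \ref{t:steps} i) lies between $2$ and $5$. We also do not know whether $\Lambda(f)=\frac12\nu(f)$ for every convex function on a symmetric Hadamard manifold. Theorem \ref{t:threshold} proves this for horospherically convex functions and, in rank one, for all Lipschitz convex functions up to a bounded perturbation.

\end{document}
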